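\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{On hypertranscendental solutions to quadratic BSDEJs driven by rough affine Volterra processes and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dro and Gnabeyeu solve a class of quadratic BSDEs with jumps (BSDEJs) driven by affine Volterra processes up to a Riccati--Volterra equation, where the Markovian theory needs only an ordinary differential equation. In this paper we show that the Volterra equation cannot in general be removed. We study the scalar nonlinear mean-reverting equation with constant coefficients and a fractional kernel of order $\alpha\in(0,1)$. Jumps are absent or have a differentially algebraic transform satisfying a growth condition, and the equation depends on a parameter $\theta$ such as the risk premium. For every $\alpha$ and all but countably many $\theta$, the solution and the initial value of the BSDEJ are \emph{hypertranscendental} functions of the horizon: they satisfy no algebraic differential equation of any order. For rational $\alpha$ this holds for all small real $\theta\neq0$, and it also excludes finite formulas in Mittag-Leffler functions of rational order. For all but countably many $\alpha$ it holds for every nonzero solution. As applications, we obtain the hypertranscendence of the slope of the Markowitz frontier, for almost every parameter of a multivariate market with a rough factor, and of the rough Heston characteristic function, for all but countably many frequencies.
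\end{abstract}

\tableofcontents

\section{Introduction}

Few quadratic backward stochastic differential equations can be solved explicitly. \citet{Richter} found a large family that can, by taking a Markovian affine forward process and reducing the problem to finitely many ordinary differential equations (ODEs). Rough volatility leads instead to the affine Volterra processes of \citet{ALP} and \citet{BLP}. For these, \citet{DG} express the solution of a quadratic BSDE with jumps (BSDEJ) through the solution $\psi$ of a Riccati--Volterra equation. They deduce a formula for the Markowitz efficient frontier, extending \citet{HW} and \citet{AMP}.

\medskip\noindent
How much more explicit can such a result be made? The failure of the Markov property does not settle this question. The mean of the rough Heston variance, for instance, is given by a Mittag-Leffler function, which solves a linear ODE with polynomial coefficients whenever the order $\alpha$ of the kernel is rational. One might hope that $\psi$ too solves some finite system of ODEs, or is a ratio of Mittag-Leffler functions.

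\medskip\noindent
It is commonly stated that the fractional Riccati equation has no explicit solution; see \citet[Section 4.2]{ER} and \citet{AE}. This has motivated power series methods \citep{CGP}, rational approximations \citep{GR} and expansions in the Hurst index \citep{HK}. We know of no proof of the statement. The closest negative result that we know concerns the equivalent fractional logistic equation: \citet{ALN} showed that one particular Mittag-Leffler series, proposed by \citet{West}, is not a solution.

\medskip\noindent
Our main contribution is a precise version of this statement, with a proof. A function is \emph{hypertranscendental} if it satisfies no algebraic differential equation. Such a function is not a component of a solution of any polynomial ODE system. Nor is it a finite expression in elementary functions, hypergeometric functions, Mittag-Leffler functions of rational order, antiderivatives and inverse functions. We consider the scalar nonlinear mean-reverting equation with constant coefficients, a parameter $\theta$, and jumps as in Assumption~\ref{ass}. Theorem~\ref{thm:main} shows that $\psi$ and the initial value of the BSDEJ are hypertranscendental in the horizon in each of the following cases:
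\begin{itemize}
\item for every $\alpha\in(0,1)$ and all but countably many $\theta$;
\item for every rational $\alpha\in(0,1)$ and all sufficiently small real $\theta\ne0$;
\item for all but countably many $\alpha\in(0,1)$ and every $\theta$ for which $\psi\not\equiv0$.
\end{itemize}

\noindent
The rational orders are those used in practice. They are also the hardest, because the linear equation is then explicit. We continue $\psi$ to complex times and show that a sequence of its translates converges to the solution that leaves an equilibrium at time $-\infty$. The expansion of this limit involves the numbers $n^\alpha$. An algebraic differential equation would force too many of them into a single number field.

\medskip\noindent
Several ideas are borrowed. Arithmetic constraints on power series solutions of algebraic differential equations go back to \citet{Hurwitz}. Producing new solutions from an exponential term is the principle behind Ramis's use of Stokes matrices in differential Galois theory; see \citet{vdPS}. For nonlinear ODEs, the behaviour along directions where a hidden exponential becomes visible was described by \citet{CC}. The splitting of the Mittag-Leffler kernel that we use appears in the stable manifold theory of \citet{CDST}.

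\medskip\noindent
{\sc\textbf{Organization of the Work.}} Section~\ref{sec:not} fixes the notation and the equations. Section~\ref{sec:main} treats two limiting cases and then derives the main theorem from them. Section~\ref{sec:app} applies it to the mean-variance problem and to the rough Heston model. Two longer proofs are deferred to Section~\ref{sec:proofs}, and the Appendix contains three auxiliary lemmas.

\section{Notations and the Riccati--Volterra equation}\label{sec:not}

\subsection{Notations}

\noindent$\bullet$ $K_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$, with the principal branch for complex $t$, and $*$ is convolution on $[0,t]$.

\smallskip\noindent$\bullet$ $h(x)=e^x-1-x$, and $[z^k]f$ is the coefficient of $z^k$ in $f$.

\smallskip\noindent$\bullet$ $E_\alpha(z)=\sum_{k\ge0}z^k/\Gamma(k\alpha+1)$ is the Mittag-Leffler function. For $\alpha\in(0,1)$ we put
\[
E(t)=E_\alpha(t^\alpha),\qquad R=E'=\sum_{k\ge1}K_{k\alpha},\qquad E_0(t)=E(t)-\frac{e^t}{\alpha},\qquad R_0(t)=R(t)-\frac{e^t}{\alpha}.
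\]
By \citet[Theorem 1.3]{Pod}, $E_0(t)=O(|t|^{-\alpha})$ as $t\to\infty$ in $|\arg t|\le5\pi/6$. Cauchy's estimates and the series at $0$ then give, in the sector $|\arg t|\le3\pi/4$,
\begin{equation}\label{eq:ML}
|E_0^{(j)}(t)|\le C_j|t|^{-\alpha-j}\ \ (|t|\ge1),\qquad |E_0(t)|\le C,\qquad |R_0(t)|\le C\min\big(|t|^{\alpha-1},|t|^{-\alpha-1}\big).
\end{equation}

\begin{Definition}
An analytic function $y$ on an interval or a domain is \emph{D-algebraic} if $P(t,y,y',\dots,y^{(m)})=0$ for some $m$ and some nonzero polynomial $P$ with complex coefficients. Otherwise it is \emph{hypertranscendental}.
\end{Definition}

\noindent Both properties are preserved by restriction and by analytic continuation. We use the following classical facts; see \citet{Ostrowski} and \citet{Rubel}.
\begin{itemize}
\item[(D1)] $y$ is D-algebraic if and only if $\C(y,y',y'',\dots)$ has finite transcendence degree over $\C$. Hence $P$ can be chosen independent of $t$. In the definition one may also replace $d/dt$ by $\vartheta=t\,d/dt$.
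\item[(D2)] D-algebraic functions are closed under arithmetic operations, composition, local inversion, differentiation and taking antiderivatives.
\end{itemize}

\noindent{\bf Remark:} 1. Let $y$ solve a finite ODE system whose right-hand side is built from $t$ and $y$ by arithmetic operations and D-algebraic functions of one variable, analytic along the solution. Then every $y_i$ is D-algebraic. Indeed, adjoin to $\C(t,y)$ all the $g^{(j)}(w)$, $j\ge0$, for each subexpression $g(w)$. The resulting field is stable under $d/dt$ and has finite transcendence degree.

\noindent 2. For rational $\alpha>0$, the function $\sum_kz^k/\Gamma(k\alpha+\beta)$ is D-algebraic, since its coefficients satisfy a linear recurrence with polynomial coefficients.

\noindent 3. The order and the coefficients of $P$ may depend on the model parameters in any way.

\subsection{Preliminaries on the BSDEJ and its Riccati--Volterra equation}

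Consider the scalar model of \citet{DG} with constant coefficients,
\begin{equation}\label{eq:V}
V_t=V_0+\int_0^tK_\alpha(t-s)\Big((\mu+DV_s)\,ds+\sigma\sqrt{V_s}\,dW_s+\int\eta\,\tilde N(ds,d\eta)\Big),\qquad V_0>0.
\end{equation}
We identify a mark with its jump size. The jump compensator is thus $\pi(V_t,d\eta)\,dt$, where $\pi(x,\cdot)=\nu_0+x\nu_1$ and $\nu_0,\nu_1$ are finite measures on $(0,\infty)$. Put $J_k(x)=\int h(x\eta)\,\nu_k(d\eta)$.

Take the BSDEJ with terminal value $\theta\int_0^TV_s\,ds$ and generator $c_{zz}z^2+\int h(u(\eta))\,\pi(x,d\eta)$. The solution given by \citet[Section 3.3]{DG} has integrands $Z_t=\sigma\psi_\theta(T-t)\sqrt{V_t}$ and $U_t(\eta)=\psi_\theta(T-t)\eta$, and initial value $Y_\theta(T)$, where
\begin{align}
\psi_\theta&=K_\alpha*F_\theta(\psi_\theta), & F_\theta(x)&=c(\theta)+b(\theta)x+qx^2+J_1(x),\label{eq:Ric}\\
Y_\theta(T)&=\int_0^TA_\theta(\psi_\theta(s))\,ds, & A_\theta(x)&=V_0F_\theta(x)+\mu x+J_0(x),\label{eq:Y}
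\end{align}
with $c(\theta)=\theta$, $b(\theta)=D$ and $q=c_{zz}\sigma^2$. Other choices of $(c,b,q)$ appear in Section~\ref{sec:app}.

The model \eqref{eq:V} requires $\alpha>1/2$. Our results concern the deterministic functions \eqref{eq:Ric}--\eqref{eq:Y}, for which we allow $\alpha\in(0,1)$ and $\theta\in\C$.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] (Mean reversion.) $c$ and $b$ are real polynomials with $c\not\equiv0$, $c(0)=0$ and $b(0)<0$.
\item[(ii)] (Explicit jumps.) $J_0$ and $J_1$ are finite near $0$ and D-algebraic. If $x_+:=\sup\{x:J_1(x)<\infty\}$ is finite, then $J_1(x)\to\infty$ as $x\uparrow x_+$.
\item[(iii)] (Nonlinearity.) $q$ is real, and $q\ne0$ or $\nu_1\ne0$.
\end{itemize}
\end{assumption}

\noindent Condition (ii) holds without jumps, for finitely many jump sizes, and for exponential, gamma or uniform sizes. The function $F_\theta$ is holomorphic on $\{\operatorname{Re}x<x_+\}$. If $\nu_1\ne0$ and $x_+=\infty$, then $J_1$ grows at least exponentially. Hence, as $x\uparrow x_+$,
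\begin{equation}\label{eq:steep}
\frac{|F_\theta(x)|}{1+|x|}\to\infty,\qquad\text{and}\qquad F_\theta(x)\to+\infty\ \text{ if $\nu_1\ne0$ and $\theta\in\R$}.
\end{equation}

Near $0$ we have $\psi_\theta(t)=f_\theta(t^\alpha)$, where $f_\theta$ is the power series defined by $f_\theta(0)=0$ and
\begin{equation}\label{eq:rec}
[z^{k+1}]f_\theta=\gamma_k\,[z^k]F_\theta(f_\theta),\qquad \gamma_k=\gamma_k(\alpha)=\frac{\Gamma(k\alpha+1)}{\Gamma(k\alpha+\alpha+1)}.
\end{equation}
It converges near $0$ by Lemma~\ref{lem:spec}. For quadratic $F_\theta$ this is the series of \citet{CGP}. By (D2), $\psi_\theta$ is D-algebraic if and only if $f_\theta$ is. Note that $\psi_\theta\equiv0$ exactly when $c(\theta)=0$.

\section{Hypertranscendence of the solutions}\label{sec:main}

We first study two limits of \eqref{eq:Ric}. The linear equation is the obstruction at irrational orders. The solution that leaves an equilibrium is the obstruction at rational orders.

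\subsection{Obstruction from the degenerate linear case}

The following fact may be known to specialists. Having no reference, we prove it.

\begin{Proposition}\label{prop:ML}
If $\alpha\in(0,1)$ is irrational, then $E_\alpha$ is hypertranscendental.
\end{Proposition}

\noindent{\bf Proof:} Suppose not. Put $z=t^\alpha$, so that $\vartheta=t\,d/dt=\alpha z\,d/dz$. Choose a nonzero polynomial $P(z,X_0,\dots,X_m)$, of least total degree in $X$, with $P(z,E,\vartheta E,\dots,\vartheta^mE)=0$. This degree is positive.

Write $\vartheta^je^t=B_j(t)e^t$, where $B_j$ is a polynomial of degree $j$. For $a\in\C$, expand
\begin{equation}\label{eq:expand}
P\big(t^\alpha,(\vartheta^j(E_0+ae^t))_{j\le m}\big)=\sum_{n}a^ne^{nt}Q_n(t).
\end{equation}
The sum is finite, and it vanishes for $a=1/\alpha$. By \eqref{eq:ML}, each $Q_n$ is holomorphic with polynomial growth in $\{|\arg t|\le3\pi/4,\ |t|\ge1\}$.

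Suppose that some $Q_n\not\equiv0$, and take the largest such $n$. Then $|Q_n(t)|\le e^{-t/2}$ for large real $t$. For a large integer $l$, the function
\[
g(\zeta)=(1+\zeta)^{-l}\,Q_n\big((1+\zeta)^{3/2}\big)
\]
is bounded on $\{\operatorname{Re}\zeta\ge0\}$ and decays faster than any exponential on $\R_+$. Apply the Phragm\'en--Lindel\"of principle to $g(\zeta)e^{k\zeta}$, first in the two quadrants and then in the half-plane. It gives $|g(\zeta)e^{k\zeta}|\le\sup|g|$ for every $k>0$. Thus $g\equiv0$, a contradiction.

So \eqref{eq:expand} vanishes for every $a$. Differentiating at $a=1/\alpha$ gives
\[
\sum_{j=0}^mP_j(z)B_j(t)=0,\qquad P_j(z):=\frac{\partial P}{\partial X_j}(z,E,\dots,\vartheta^mE),
\]
and the $P_j$ are entire functions of $z$. With $t=e^\zeta$ and $z=e^{\alpha\zeta}$, this identity holds for all $\zeta\in\C$. The shifts $\zeta\mapsto\zeta+2\pi ik/\alpha$, $k\in\mathbb Z$, fix $z$ and give infinitely many values of $t$. As the $B_j$ have distinct degrees, every $P_j$ vanishes. This contradicts the minimality of $P$. \hfill$\Box$

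\subsection{Obstruction from the solution leaving an equilibrium}

Let $G(u)=u+N(u)$, where $N$ is holomorphic for $|u|<r_0$ and
\begin{equation}\label{eq:N}
N(0)=N'(0)=0,\qquad |N''(u)|\le M\quad\text{for }|u|<r_0.
\end{equation}
Define $\Phi(x)=\sum_{n\ge1}\phi_nx^n$ by $\phi_1=1$ and
\begin{equation}\label{eq:Phi}
(n^\alpha-1)\phi_n=[x^n]N(\Phi),\qquad\text{that is,}\qquad n^\alpha\phi_n=[x^n]G(\Phi).
\end{equation}
This series is majorized by the solution $\bar\Phi=x+\cdots$ of $\bar\Phi=x+M(2^\alpha-1)^{-1}\bar\Phi^2/(1-\bar\Phi/r_0)$. Hence there are $r_1,C_0>0$, depending only on $(\alpha,r_0,M)$, such that it converges and
\begin{equation}\label{eq:Phibd}
|\Phi(x)-x|\le C_0|x|^2\quad\text{for }|x|\le r_1.
\end{equation}
Since $\int_0^\infty K_\alpha(s)e^{-ns}ds=n^{-\alpha}$, the function $v(t)=\Phi(e^t)$ satisfies, for $t$ near $-\infty$,
\begin{equation}\label{eq:ancient}
v(t)=\int_{-\infty}^tK_\alpha(t-s)\,G(v(s))\,ds.
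\end{equation}

\begin{Proposition}\label{prop:Phi}
Let $\alpha\in(0,1)$ be rational. Assume that $G$ is D-algebraic, and that it is real and analytic on an open interval containing $0$ and another zero of $G$. Then $\Phi$ is hypertranscendental.
\end{Proposition}

\noindent{\bf Proof:} If necessary, replace $G(u)$ by $-G(-u)$ and $\Phi(x)$ by $-\Phi(-x)$. We may then assume that $G>0$ on $(0,u_1)$ and $G(u_1)=0$ for some $u_1>0$.

\smallskip\noindent{\sc Step 1} (\textit{$\Phi$ has a bounded analytic continuation along $\R_+$.})
Near $-\infty$ we have $0<v<u_1$. By Lemma~\ref{lem:cont}, $v$ continues analytically as a solution of \eqref{eq:ancient}, in steps of fixed length, as long as it stays in $[0,u_1]$.

Suppose that it first reaches $\{0,u_1\}$ at a finite time $t_*$. The integrand in \eqref{eq:ancient} is positive, so $v(t_*)=u_1$. Convolving \eqref{eq:ancient} with $K_{1-\alpha}$ gives
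\[
\int_0^\infty K_{1-\alpha}(s)\,v(t-s)\,ds=\int_{-\infty}^tG(v(s))\,ds.
\]
Both $v$ and $v'$ are $O(e^t)$ at $-\infty$. We may therefore differentiate at $t_*$ and integrate by parts:
\[
G(u_1)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{v(t_*)-v(t_*-s)}{s^{1+\alpha}}\,ds>0.
\]
This is a contradiction. Thus $v(\log x)$ continues $\Phi$ along $(0,\infty)$ with values in $(0,u_1)$.

\smallskip\noindent{\sc Step 2} (\textit{If $\Phi$ is D-algebraic, it is lacunary.})
Suppose that $\Phi$ is D-algebraic. Then so is $G(\Phi)$. By Lemma~\ref{lem:Hur}, the coefficients of both series lie in one finitely generated field. Its algebraic elements form a number field $L$, because subfields of finitely generated fields are finitely generated.

Let $S=\{n:\phi_n\ne0\}$. By \eqref{eq:Phi}, $n^\alpha\in L$ for all $n\in S$. Write $\alpha=r/s$ in lowest terms, so that $s\ge2$. If the prime $p$ is unramified in $L$, then $\operatorname{ord}_p$ extends to an integer-valued valuation of $L$. For $n\in S$ this gives $\alpha\operatorname{ord}_p(n)\in\mathbb Z$, so $s$ divides $\operatorname{ord}_p(n)$. Hence each $n\in S$ is an $s$-th power times a product of ramified primes. Only finitely many primes ramify, so
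\begin{equation}\label{eq:gap}
\sum_{n\in S}\frac1n\le\sum_{m\ge1}\frac1{m^s}\prod_{p\text{ ramified}}\Big(1-\frac1p\Big)^{-1}<\infty.
\end{equation}

\smallskip\noindent{\sc Step 3} (\textit{Contradiction.})
Suppose first that $\Phi$ has finite radius of convergence. Write $S=\{n_1<n_2<\cdots\}$. By \eqref{eq:gap}, $n_j/j\to\infty$. Fabry's gap theorem \citep[Chapter 11]{Remmert} then says that every point of the circle of convergence is singular. This contradicts Step 1.

So $\Phi$ is entire. By \eqref{eq:gap} and the M\"untz--Sz\'asz theorem \citep[Theorem 15.26]{Rudin}, the function $x$ is at a distance $\delta_0>0$ in $C[0,1]$ from the span of $\{x^n:n\in S,\ n\ne1\}$. Hence $\sup_{x\in[0,1]}|\Phi(ax)|\ge\delta_0a$ for all $a>0$. This contradicts the boundedness in Step 1. \hfill$\Box$

\subsection{General case and main result}

The next proposition, valid at every order, links $\Phi$ to a single fixed initial value problem.

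\begin{Proposition}\label{prop:limit}
Let $\alpha\in(0,1)$ and $r_0,M>0$. There is $\eps_0=\eps_0(\alpha,r_0,M)>0$ with the following property. If $N$ satisfies \eqref{eq:N}, $0<|\eps|\le\eps_0$, and the local solution of $u=\eps+K_\alpha*G(u)$ is D-algebraic, then $\Phi$ is D-algebraic.
\end{Proposition}

\noindent\emph{Sketch of Proof:} We continue $u$ for a length $y$ along the ray $\arg t=3\pi/4$, on which it decays, and then horizontally. A connectedness argument in $y$ gives paths on which $u$ leaves a small disc only after an arbitrarily long horizontal run. Seen from the exit point, $u$ converges to $\Phi(ae^t)$, which inherits its differential equation. The full proof is in Section~\ref{sec:limit}.

\begin{Theorem}[Hypertranscendence of the solution to the BSDEJ]\label{thm:main}
Let Assumption~\ref{ass} hold. The functions $\psi_\theta$ and $Y_\theta$ in \eqref{eq:Ric}--\eqref{eq:Y} are hypertranscendental in each of the following cases.
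\begin{itemize}
\item[(a)] $\alpha\in(0,1)$ is arbitrary, and $\theta\in\C$ lies outside a countable set depending on $\alpha$ and $(c,b,q,\nu_1)$.
\item[(b)] $\alpha\in(0,1)$ is rational, $\theta$ is real and $0<|\theta|<\theta_0$, where $\theta_0>0$ depends on $\alpha$ and $(c,b,q,\nu_1)$.
\item[(c)] $\alpha\in(0,1)$ lies outside a countable set $\mathcal N$ that depends on no other data, and $c(\theta)\neq0$.
\end{itemize}
In particular, among the pairs $(\alpha,\theta)\in(0,1)\times\C$ with $\psi_\theta\not\equiv0$, at most countably many give a D-algebraic solution.
\end{Theorem}

\noindent{\bf Remark:} Roughness and nonlinearity are both needed. For $\alpha=1$, equation \eqref{eq:Ric} is an ODE and $\psi_\theta$ is D-algebraic. If $q=0$, $\nu_1=0$ and $b(\theta)c(\theta)\ne0$, then
\[
\psi_\theta(t)=\frac{c(\theta)}{b(\theta)}\big(E_\alpha(b(\theta)t^\alpha)-1\big),
\]
which is D-algebraic exactly when $\alpha$ is rational.

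\medskip\noindent{\bf Proof of Theorem~\ref{thm:main}:}

\noindent{\sc Step 1} (\textit{Reduction to $\psi_\theta$.})
The function $A_\theta$ is D-algebraic. It is not constant, since $A_\theta'''(0)>0$ if $\nu_0+\nu_1\ne0$, and $A_\theta''=2qV_0\ne0$ otherwise. If $\psi_\theta$ is not constant, then $\psi_\theta=A_\theta^{-1}(Y_\theta')$ on some interval. By (D2), $Y_\theta$ is hypertranscendental whenever $\psi_\theta$ is.

\smallskip\noindent{\sc Step 2} (\textit{Case (b).})
We have $F_0(0)=0$ and $F_0'(0)=b(0)<0$. For small real $\theta$, the implicit function theorem gives a real zero $x_\theta$ of $F_\theta$. As $\theta\to0$, we have $x_\theta\to0$ and $\lambda_\theta:=F_\theta'(x_\theta)\to b(0)$. For small $\theta\ne0$ we have $c(\theta)\ne0$, hence $x_\theta\ne0$. Put
\[
G(u)=F_\theta(x_\theta+u)/\lambda_\theta,\qquad \eps=-x_\theta,\qquad u(t)=f_\theta(t^\alpha/\lambda_\theta)-x_\theta.
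\]
By \eqref{eq:rec}, $u=\eps+K_\alpha*G(u)$ near $0$. Condition \eqref{eq:N} holds with $r_0$ and $M$ independent of small $\theta$, so $0<|\eps|\le\eps_0$ for small $\theta\neq0$.

The function $F_\theta$ has a second zero in $(-\infty,x_+)$. If $\nu_1=0$, this is because it is a real quadratic with a simple real zero. If $\nu_1\ne0$, it follows from $\lambda_\theta<0$ and \eqref{eq:steep}. So $\Phi$ is hypertranscendental by Proposition~\ref{prop:Phi}. By Proposition~\ref{prop:limit} the same holds for $u$, and hence for $f_\theta$ and $\psi_\theta$.

\smallskip\noindent{\sc Step 3} (\textit{Case (a).})
For rational $\alpha$, Step 2 provides one hypertranscendental member of the family $(\psi_\theta)$. Lemma~\ref{lem:spec} gives the claim.

For irrational $\alpha$, write $qx^2+J_1(x)=\sum_{j\ge2}H_jx^j$, and let $\chi_\theta$ solve
\[
\chi_\theta=K_\alpha*\Big(1+b(\theta)\chi_\theta+\sum_{j\ge2}H_j\,c(\theta)^{j-1}\chi_\theta^j\Big).
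\]
Then $\psi_\theta=c(\theta)\chi_\theta$. The function $\chi_0=(E_\alpha(b(0)t^\alpha)-1)/b(0)$ is hypertranscendental by Proposition~\ref{prop:ML}. Apply Lemma~\ref{lem:spec} to $(\chi_\theta)$ and discard the finitely many zeros of $c$.

\smallskip\noindent Case (c) is proved in Section~\ref{sec:c}. The last assertion follows from (a) and (c). \hfill$\Box$

\section{Applications to mean-variance optimization and the rough Heston model}\label{sec:app}

\subsection{Formulation of the market model}

Take the $d$-asset market of \citet[Section 4]{DG} with constant coefficients and kernels $e^{-\beta_it}K_{\alpha_i}(t)$, where $\alpha_i\in(1/2,1]$. Asset $i$ has risk premium $\theta_i$, leverage $\rho_i$ and volatility of variance $\sigma_i$. The variance starts from $V_0\in(0,\infty)^d$ and has drift $\mu+DV$.

We write the jump measures as $\kappa_k\nu_k$, $0\le k\le d$, with intensities $\kappa_k\ge0$ and finite measures $\nu_k$ on $\R_+^d$. Put $J_k(x)=\int h(x^\top\eta)\,\nu_k(d\eta)$. The Riccati--Volterra system of the Markowitz problem is
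\begin{equation}\label{eq:MV}
\begin{aligned}
\psi^i&=\big(e^{-\beta_i\cdot}K_{\alpha_i}\big)*F_i(\psi),\\
F_i(x)&=-\theta_i^2-2\theta_i\rho_i\sigma_ix_i+(D^\top x)_i+\tfrac12\sigma_i^2(1-2\rho_i^2)x_i^2+\kappa_iJ_i(x).
\end{aligned}
\end{equation}
Under the hypotheses of \citet[Section 4.3]{DG}, the efficient frontier at horizon $T$ is a line in the (standard deviation, mean) plane, with slope
\begin{equation}\label{eq:slope}
a(T)=\sqrt{e^{-Y(T)}-1},\qquad Y(T)=\int_0^T\big(V_0^\top F(\psi)+\mu^\top\psi+\kappa_0J_0(\psi)\big)(s)\,ds.
\end{equation}
We take \eqref{eq:slope} as the definition of $a$. For $\theta\ne0$ it is real and analytic for small $T>0$. By (D2), it is D-algebraic if and only if $Y$ is.

\subsection{The efficient frontier and the characteristic function}

\begin{Corollary}\label{cor:MV}
Let $d=1$, $\alpha\in(1/2,1)$, $\beta=0$, $\kappa_0=\kappa_1=1$ and $D<0$. Let Assumption~\ref{ass}\,(ii) hold, and suppose that $\sigma^2(1-2\rho^2)\ne0$ or $\nu_1\ne0$. Then the slope $a$ is hypertranscendental for all but countably many $\theta>0$. This holds for all small $\theta>0$ if $\alpha$ is rational, and for all $\theta>0$ if $\alpha\notin\mathcal N$.
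\end{Corollary}

\noindent{\bf Proof:} Apply Theorem~\ref{thm:main} with $c(\theta)=-\theta^2$, $b(\theta)=D-2\rho\sigma\theta$ and $q=\sigma^2(1-2\rho^2)/2$. \hfill$\Box$

\medskip\noindent
In several dimensions one rough factor is enough, and the jump laws need not be explicit.

\begin{Theorem}\label{thm:multi}
Fix $d$, the orders $\alpha_i\in(1/2,1]$, and measures $\nu_k$ with $\int e^{\delta|\eta|}\nu_k(d\eta)<\infty$ for some $\delta>0$. Let $\mathbf p=(\theta,\rho,\sigma,D,\beta,\kappa,V_0,\mu)$ collect the remaining parameters.
\begin{itemize}
\item[(a)] If $\alpha_i<1$ for some $i$, then $\psi^i$ and $a$ are hypertranscendental for Lebesgue-almost every $\mathbf p$.
\item[(b)] If all $\alpha_i=1$ and the $\nu_k$ have finite support, then all the $\psi^i$ and $a$ are D-algebraic for every $\mathbf p$.
\end{itemize}
\end{Theorem}

\noindent{\bf Proof:} (a) By Lemma~\ref{lem:spec}, $\psi^i$ and $Y$ are series whose coefficients are polynomials in $\mathbf p$. Choose $\rho=\beta=\mu=0$, $\kappa=0$, $D=-I$, $\sigma=V_0=(1,\dots,1)$, and $\theta_j=0$ for $j\ne i$. Then $\psi^j=0$ for $j\ne i$, and $(\psi^i,Y)$ is given by \eqref{eq:Ric}--\eqref{eq:Y} with $F(x)=-\theta_i^2-x+x^2/2$. By Theorem~\ref{thm:main}, both functions are hypertranscendental for some $\theta_i$.

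By Lemma~\ref{lem:spec}, the exceptional $\mathbf p$ lie in countably many zero sets of nonzero polynomials. The real points of these sets form a null set.

(b) Here \eqref{eq:MV} is the system $(\psi^i)'=-\beta_i\psi^i+F_i(\psi)$, whose right-hand side is built from polynomials and exponentials. The Remark of Section~\ref{sec:not} and (D2) apply. \hfill$\Box$

\medskip\noindent
In the rough Heston model, \citet{ER} give the transform of the log-price as $\mathbb E[(S_T/S_0)^\theta]=e^{Y_\theta(T)}$ for imaginary $\theta$; see also \citet{ALP}. There are no jumps, and $c(\theta)=(\theta^2-\theta)/2$, $b(\theta)=D+\rho\sigma\theta$, $q=\sigma^2/2$. Cases (a) and (c) of Theorem~\ref{thm:main} give the following.

\begin{Corollary}
Let $\alpha\in(1/2,1)$, $D<0$, $\sigma>0$ and $V_0>0$. For all but countably many $\xi\in\R$, the rough Heston characteristic function $T\mapsto\mathbb E[(S_T/S_0)^{i\xi}]$ is hypertranscendental. If $\alpha\notin\mathcal N$, this holds for every $\xi\ne0$.
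\end{Corollary}

\noindent{\bf Remark:} Theorem~\ref{thm:main} also covers the fractional logistic equation $u=u_0+K_\alpha*(u-u^2)$. Take $\psi=u-u_0$, $\theta=1-u_0$, $c(\theta)=\theta(1-\theta)$, $b(\theta)=2\theta-1$ and $q=-1$.

\section{Additional technical proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:limit}}\label{sec:limit}

Let $\omega=e^{3\pi i/4}$. For $y\ge0$, let $\Pi_y$ be the path
\[
\Pi_y(\ell)=\omega\min(\ell,y)+(\ell-y)^+,\qquad \ell\ge0.
\]
We call its two pieces the first leg and the horizontal leg. We solve
\[
u(t)=\eps+\int_0^tK_\alpha(t-s)\,G(u(s))\,ds
\]
along $\Pi_y$, with all integrals taken along the path. By Lemma~\ref{lem:cont}, the solution exists as long as $|u|\le r_0/2$. It is the analytic continuation along $\Pi_y$ of the local solution, which is a convergent series in $t^\alpha$. By (D1), it therefore satisfies an equation $P(u,u',\dots,u^{(m)})=0$, with $P\ne0$ independent of $t$ and $y$.

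Below, constants depend only on $(\alpha,r_0,M)$. We fix $\delta\in(0,r_0/4)$ small in terms of these constants.

\smallskip\noindent{\sc Step 1} (\textit{Splitting.})
Let $I^\beta g(t)=\int_0^tK_\beta(t-s)g(s)\,ds$ along $\Pi_y$. By Cauchy's theorem, a beta integral along an arc of $\Pi_y$ equals the one along its chord. Hence $I^\beta I^{\beta'}=I^{\beta+\beta'}$ and $I^\beta1=K_{\beta+1}$. Iterating $u=\eps+I^\alpha u+I^\alpha N(u)$ gives
\begin{equation}\label{eq:mild}
u(t)=\eps E(t)+\int_0^tR(t-s)N(u(s))\,ds=p(t)+w(t),
\end{equation}
where
\[
p(t)=\frac{e^t}{\alpha}\Big(\eps+\int_0^te^{-s}N(u(s))\,ds\Big),\qquad w(t)=\eps E_0(t)+\int_0^tR_0(t-s)N(u(s))\,ds.
\]
Note that $p'=p+N(u)/\alpha$ and $|N(u)|\le M|u|^2$. Chords of $\Pi_y$ have argument in $[0,3\pi/4]$ and length comparable to that of the arc. By \eqref{eq:ML}, on any initial arc on which $|u|\le\bar u$,
\begin{equation}\label{eq:w}
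|w|\le C(|\eps|+\bar u^2).
\end{equation}

\smallskip\noindent{\sc Step 2} (\textit{Decay on the ray.})
On the ray $\omega\R_+$ we have $|e^{t-s}|=e^{-|t-s|/\sqrt2}$ when $s$ precedes $t$. So $p$ also obeys \eqref{eq:w} there. The supremum $\bar u$ of $|u|$ over an initial segment thus satisfies
\begin{equation}\label{eq:boot}
\bar u\le C_1(|\eps|+\bar u^2)
\end{equation}
for a constant $C_1\ge1$. We take $C_1$ large enough for Step 3 too, require $C_1\delta\le1/2$, and set $\eps_0=\delta/(4C_1)$. Then \eqref{eq:boot} and $\bar u\le\delta$ imply
\begin{equation}\label{eq:half}
\bar u\le2C_1|\eps|\le\delta/2.
\end{equation}
By continuity, $u$ exists on the whole ray and satisfies \eqref{eq:half}.

On the ray, $E$ tends to $0$ and $R$ is integrable. So \eqref{eq:mild} gives $\limsup|u|\le C\delta\limsup|u|$. Hence $u(\omega y)\to0$ as $y\to\infty$.

\smallskip\noindent{\sc Step 3} (\textit{Late exits.})
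Let $\tau(y)\in(0,\infty]$ be the first $x$ at which $|u(\omega y+x)|=\delta$ along $\Pi_y$. We claim that $\tau$ takes arbitrarily large finite values. We need four facts.

\emph{(i) If $\tau(y)=\infty$, then \eqref{eq:half} holds on all of $\Pi_y$.} Indeed, $p=u-w$ is then bounded. Its differential equation forces, on the horizontal leg,
\begin{equation}\label{eq:LP}
p(t)=-\frac1\alpha\int_0^\infty e^{-x}N(u(t+x))\,dx.
\end{equation}
So \eqref{eq:boot} holds for the supremum over the whole path.

\emph{(ii) $\tau(0)<\infty$.} Otherwise \eqref{eq:LP} at $t=0$ and \eqref{eq:half} give $|\eps|\le M\bar u^2\le MC_1\delta|\eps|$. This is impossible for small $\delta$, as $\eps\ne0$.

\emph{(iii) $\tau(y)\to\infty$ as $y\to\infty$.} Fix $L>0$ and let $t=\omega y+x$ with $0\le x\le\min(L,\tau(y))$. Then
\[
u(t)=e^xp(\omega y)+\eps E_0(t)+\int_0^{\omega y}R_0(t-s)N(u(s))\,ds+\int_0^xR(x-x')N(u(\omega y+x'))\,dx'.
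\]
By Step 2 and \eqref{eq:ML}, the first three terms tend to $0$ as $y\to\infty$, uniformly in $x$. In the last term, $|N(u)|\le M\delta|u|$. Gronwall's inequality for weakly singular kernels gives $u(t)\to0$ uniformly in $x$. So $\tau(y)>L$ for large $y$.

\emph{(iv) If $|u|\le\delta$ on $\Pi_y([0,\ell])$, then $u\circ\Pi_{y'}\to u\circ\Pi_y$ uniformly on $[0,\ell]$ as $y'\to y$.} The arc is simple. So the extensions of Lemma~\ref{lem:cont} glue to one holomorphic function on a neighbourhood of $\Pi_y((0,\ell])$, which contains a small sector $\Sigma_\varrho$ at the origin. For $y'$ near $y$, the arc $\Pi_{y'}((0,\ell])$ lies in this neighbourhood. By uniqueness of analytic continuation, the solution along it is given by the same function.

Now suppose that all finite values of $\tau$ are at most $L$, and let
\[
B=\{y\ge0:\tau(y)=\infty\}=\{y\ge0:\tau(y)>L\}.
\]
By (i) and (iv), $B$ is open in $\R_+$. If $y\notin B$, then by (iv) $|u|$ exceeds $\delta/2$ somewhere on each nearby path. By (i), the complement of $B$ is therefore open too. By (ii) and (iii), neither set is empty. This contradicts the connectedness of $\R_+$ and proves the claim.

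\smallskip\noindent{\sc Step 4} (\textit{Passing to the limit.})
Choose $y_n$ with $\tau_n:=\tau(y_n)$ finite and $\tau_n\to\infty$. Put $t_n=\omega y_n+\tau_n$ and $v_n(\xi)=u(t_n+\xi)$, where $u$ is continued along $\Pi_{y_n}$. By Lemma~\ref{lem:cont}, the $v_n$ are holomorphic and uniformly bounded within a fixed distance of $[1-\tau_n,0]$.

By Montel's theorem, a subsequence converges locally uniformly, with all derivatives, to a function $v$ holomorphic near $\R_-$. It satisfies
\[
P(v,v',\dots,v^{(m)})=0,\qquad |v|\le\delta\ \text{ on }\R_-,\qquad |v(0)|=\delta.
\]
By \eqref{eq:w}, $p(t_n)$ is bounded, so we may assume that $p(t_n)\to p_0$.

Fix $\xi\le0$. We have $E_0(t_n+\xi)\to0$. The first leg contributes $O((\tau_n+\xi)^{-\alpha})$ to $w(t_n+\xi)$. Solve the equation for $p$ backwards from $t_n$ and use dominated convergence. This gives
\begin{equation}\label{eq:limit}
v(\xi)=p_0e^\xi+\mathcal T[N(v)](\xi),
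\end{equation}
where
\[
\mathcal T[g](\xi)=-\frac1\alpha\int_\xi^0e^{\xi-s}g(s)\,ds+\int_{-\infty}^\xi R_0(\xi-s)g(s)\,ds.
\]
The operator $\mathcal T$ is bounded on $L^\infty(\R_-)$.

\smallskip\noindent{\sc Step 5} (\textit{Identification of the limit.})
For an integer $n\ge2$ we have $\int_0^\infty R(s)e^{-ns}ds=\sum_{k\ge1}n^{-k\alpha}=(n^\alpha-1)^{-1}$. Therefore
\begin{equation}\label{eq:Texp}
\mathcal T[e^{n\cdot}](\xi)=\frac{e^{n\xi}-e^\xi}{\alpha(n-1)}+\Big(\frac1{n^\alpha-1}-\frac1{\alpha(n-1)}\Big)e^{n\xi}=\frac{e^{n\xi}}{n^\alpha-1}-\frac{e^\xi}{\alpha(n-1)}.
\end{equation}
By \eqref{eq:Phibd} and Rouch\'e's theorem, there is $a$ with $|a|<2\delta$ and $\Phi(a)=v(0)$. Since $v(0)\ne0$, we have $a\ne0$. Put $\tilde v(\xi)=\Phi(ae^\xi)$, so that $|\tilde v|\le3\delta$ on $\R_-$. By \eqref{eq:Phi},
\[
N(\tilde v(\xi))=\sum_{n\ge2}(n^\alpha-1)\phi_na^ne^{n\xi},
\]
uniformly on $\R_-$. By \eqref{eq:Texp}, $\tilde v$ satisfies \eqref{eq:limit} with some constant $\tilde p_0$ in place of $p_0$.

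Subtract the two equations. At $\xi=0$ we get $|p_0-\tilde p_0|\le3M\delta\|\mathcal T\|\,\|v-\tilde v\|_\infty$. It follows that
\[
\|v-\tilde v\|_\infty\le6M\delta\|\mathcal T\|\,\|v-\tilde v\|_\infty .
\]
For small $\delta$ this forces $v=\tilde v$. So $\Phi(ae^\xi)$ is D-algebraic, and by (D2) so is $\Phi$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}\,(c)}\label{sec:c}

\noindent{\sc Step 1} (\textit{The set $\mathcal N$.})
For $k\ge1$, let $d_k=(k+1)\log(k+1)-k\log k$. Stirling's formula gives
\[
\log\gamma_k(\alpha)=-\alpha\log\alpha+\alpha-\alpha d_k+O(1),\qquad\alpha\to\infty.
\]
Suppose that $d_{k_1},\dots,d_{k_n}$ are linearly independent over $\Q$. Then the ratio of two distinct monomials in $\gamma_{k_1},\dots,\gamma_{k_n}$ tends to $0$ or $\infty$. So for nonzero $Q\in\Q[X_1,\dots,X_n]$, the function $Q(\gamma_{k_1},\dots,\gamma_{k_n})$ is analytic on $(0,\infty)$ and not identically zero. Let $\mathcal N$ be the set of all zeros of all these functions. It is countable.

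Let $\alpha\notin\mathcal N$, and let $I$ be an infinite set of positive integers. By St\o rmer's theorem \citep{Lehmer}, only finitely many $k$ have all prime factors of $k(k+1)$ in a given finite set. Since $k$ and $k+1$ are coprime, $\{d_k:k\in I\}$ spans an infinite-dimensional space over $\Q$. Hence $\Q(\gamma_k(\alpha):k\in I)$ has infinite transcendence degree.

\smallskip\noindent{\sc Step 2} (\textit{Conclusion.})
Suppose that $c(\theta)\ne0$ and that $f_\theta$ is D-algebraic. By Lemma~\ref{lem:Hur}, one finitely generated field contains the coefficients of $f_\theta$ and of $g:=F_\theta(f_\theta)$. By \eqref{eq:rec}, it contains $\gamma_k$ whenever $[z^{k+1}]f_\theta\ne0$. By Step 1, $f_\theta$ is then a polynomial, of degree $n\ge1$ say, and $g$ is a polynomial of degree $n-1$.

Near $x=0$ we have
\[
\prod_{z:\,f_\theta(z)=x}\big(F_\theta(x)-g(z)\big)=0,
\]
where roots are counted with multiplicity. The product is a polynomial in $x$ and $F_\theta(x)$, so the identity holds for all $x<x_+$. The roots satisfy $|z|\le C(1+|x|)^{1/n}$. Thus $|F_\theta(x)|\le C'(1+|x|)$, which contradicts \eqref{eq:steep}. \hfill$\Box$

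\medskip\noindent{\bf Remark and conclusion:} For rough kernels, the Riccati--Volterra equation of \citet{DG} cannot in general be replaced by a finite system of algebraic ODEs, even with one factor and constant coefficients. We have not shown that the countable exceptional set of pairs $(\alpha,\theta)$ is empty, although we know of no element of it. We have also not computed $\theta_0$, nor treated time-dependent coefficients such as the stabilizer of the fake stationary model.

\appendix
\section{Supplementary lemmas and proofs}

\subsection{Series solutions and algebraic differential equations}

Let $\Lambda=\N+\alpha_1\N+\dots+\alpha_d\N$, where $0\in\N$. This set has finitely many points in each bounded interval. A \emph{polynomial family} is a family $y_{\mathbf p}(t)=\sum_{\lambda\in\Lambda}a_\lambda(\mathbf p)t^\lambda$, $\mathbf p\in\C^n$, in which the $a_\lambda$ are polynomials and each series converges absolutely for small $t>0$. The next two lemmas are standard in nature; we include their proofs for completeness.

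\begin{Lemma}\label{lem:spec}\leavevmode
\begin{itemize}
\item[(a)] For each $\mathbf p$, let $F$ and $A$ be holomorphic near $0\in\C^d$. Suppose that their Taylor coefficients and the $\beta_i$ are polynomials in $\mathbf p$. Then the components of the local solution of $\psi^i=(e^{-\beta_i\cdot}K_{\alpha_i})*F_i(\psi)$ are polynomial families, and so is $\int_0^\cdot A(\psi)$.
\item[(b)] If one member of a polynomial family is hypertranscendental, then the $\mathbf p$ for which $y_{\mathbf p}$ is D-algebraic lie in a countable union of zero sets of nonzero polynomials.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof:} (a) The series with $\sum|a_\lambda|\tau^\lambda<\infty$ form a Banach algebra. For $\lambda'>0$ we have $t^{\lambda'-1}*t^\lambda=B(\lambda',\lambda+1)t^{\lambda+\lambda'}$, and the beta function satisfies $B(\lambda',\lambda+1)\le1/\lambda'$. So convolution with the $i$-th kernel has norm at most $\tau^{\alpha_i}e^{|\beta_i|\tau}/\Gamma(\alpha_i+1)$.

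For small $\tau$, Picard iteration from $0$ therefore converges in this algebra. The coefficients of each iterate are polynomials in $\mathbf p$. Each coefficient is fixed after a number of iterations independent of $\mathbf p$, because convolution raises exponents by at least $\min_i\alpha_i$. The claim for $\int_0^\cdot A(\psi)$ follows by substitution.

(b) Fix $m$ and consider the finitely many monomials $t^k\prod_{j\le m}(\vartheta^jy_{\mathbf p})^{n_j}$ with $k,n_j\le m$. Each is a polynomial family. At the hypertranscendental member they are linearly independent, so some maximal minor $\Delta_m(\mathbf p)$ of their coefficient matrix is nonzero there. If $y_{\mathbf p}$ is D-algebraic, they are linearly dependent for some $m$, and then $\Delta_m(\mathbf p)=0$. \hfill$\Box$

\begin{Lemma}[after \citealp{Hurwitz}]\label{lem:Hur}
The coefficients of a D-algebraic power series $y=\sum y_nx^n$ lie in a finitely generated extension of $\Q$.
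\end{Lemma}

\noindent{\bf Proof:} Write $P[y]=P(x,y,\vartheta y,\dots,\vartheta^my)$, with $\vartheta=x\,d/dx$. Choose $P\neq0$ of least total degree in $X_0,\dots,X_m$ such that $P[y]=0$. The series $P_j=(\partial P/\partial X_j)[y]$ are then not all zero. Let $k$ be the least of their orders at $0$. Then $Q(n)=\sum_jn^j[x^k]P_j$ is a nonzero polynomial.

Let $y_{<n}$ be the truncation of $y$ below degree $n$. Taylor's formula gives
\[
P[y_{<n}]=-\sum_jP_j\,\vartheta^j(y-y_{<n})+O(x^{2n}).
\]
For $n>k$ this yields $Q(n)y_n=-[x^{n+k}]P[y_{<n}]$. Since $Q(n)\ne0$ for large $n$, the coefficients of $P$ and $Q$ and finitely many $y_n$ generate a field containing all the $y_n$. \hfill$\Box$

\subsection{Analytic continuation along a path}

Let $\Pi$ be the real line or one of the paths $\Pi_y$ of Section~\ref{sec:limit}. A \emph{solution along $\Pi$} is a continuous function on an initial arc of $\Pi$ such that
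\[
u(t)=\eps+\int^tK_\alpha(t-s)\,G(u(s))\,ds.
\]
The integral runs along $\Pi$ from its start and is assumed to converge absolutely. Put
\[
\Sigma=\{\zeta\ne0:-\pi/12<\arg\zeta<5\pi/6\},\qquad \Sigma_\varrho=\Sigma\cap\{|\zeta|<\varrho\}.
\]
The cone $\Sigma$ is convex and contains all chords of $\Pi$. Projecting on its bisector gives $|\zeta+\zeta'|\ge c_0(|\zeta|+|\zeta'|)$ for $\zeta,\zeta'\in\Sigma$, where $c_0=\cos(11\pi/24)>0$. In particular, a chord of $\Pi$ is at least $c_0$ times as long as its arc.

\begin{Lemma}\label{lem:cont}
Let $\alpha\in(0,1)$. Let $G$ be holomorphic, with $|G|,|G'|\le M'$, on the closed $r$-neighbourhood of a set $\mathcal K\subset\C$. There is $\varrho=\varrho(\alpha,M',r)\in(0,1]$ with the following property. Let $u$ be a solution along $\Pi$ up to $t_1$, with values in $\mathcal K$. Then $u$ extends uniquely along $\Pi$ for a further length $\varrho$. The extension is the restriction of a function that is holomorphic on $t_1+\Sigma_\varrho$ and stays within $r$ of $u(t_1)$.
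\end{Lemma}

\noindent Thus a solution along $\Pi$ is an analytic continuation along $\Pi$. On a horizontal piece, taking $t_1=t-\varrho/2$ gives a bounded holomorphic extension to the disc of radius $\varrho/8$ about $t$.

\smallskip\noindent{\bf Proof:} For $\zeta\in\Sigma$ put
\[
H(\zeta)=u(t_1)+\int^{t_1}\big(K_\alpha(\zeta+t_1-s)-K_\alpha(t_1-s)\big)G(u(s))\,ds.
\]
For $\zeta,\zeta'\in\Sigma$ we have $|K_\alpha(\zeta+\zeta')-K_\alpha(\zeta')|\le C\min(|\zeta'|^{\alpha-1},|\zeta||\zeta'|^{\alpha-2})$. Hence $H$ is holomorphic and $|H(\zeta)-u(t_1)|\le CM'|\zeta|^\alpha$, whatever the length of the past arc. For small $\varrho$, the map
\[
v\longmapsto H(\zeta)+\frac{\zeta^\alpha}{\Gamma(\alpha)}\int_0^1(1-x)^{\alpha-1}G(v(x\zeta))\,dx
\]
is therefore a contraction of the set of holomorphic functions on $\Sigma_\varrho$ with $|v-u(t_1)|\le r$. Its fixed point $v$ tends to $u(t_1)$ at $0$. The function $v(t-t_1)$ solves the equation when the integral from $t_1$ to $t$ is taken along the chord.

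Now let $t$ lie on $\Pi$, after $t_1$ and at arc length less than $\varrho$ from it. The arc and the chord from $t_1$ to $t$ bound a possibly degenerate triangle. By convexity, its points $s\ne t_1,t$ satisfy $s-t_1\in\Sigma_\varrho$ and $t-s\in\Sigma$. The singularity at $s=t$ is integrable, so Cauchy's theorem replaces the chord by the arc. Thus $v(\cdot-t_1)$ extends $u$ along $\Pi$. Uniqueness follows from Gronwall's inequality for weakly singular kernels. \hfill$\Box$

\end{document}
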